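# Minimax regret of conditional quantile prediction with a studentized Wasserstein ball

Claude

*Autonomous unpublished manuscript*

**Public summary**

- In a linear model with $q$ features, $N$ observations and i.i.d. errors of bounded variance and unknown mean, the minimax regret for a fixed quantile level, averaged over a full-rank fixed design, has order $q/N+N^{-1/2}$. No error density is required.
- A Wasserstein ball with radius proportional to the residual standard deviation attains this rate through one convex program. With $o(\sqrt N)$ features, it also attains the exact minimax constant of the problem without features.
- On balanced one-way layouts with at least four groups, regress-then-robustify and ordinary quantile regression both have worst-case regret at least of order $\sqrt{q/N}$.

**Abstract:** Regress-then-robustify methods predict a conditional quantile by fitting least squares and then optimizing over a Wasserstein ball around the residuals. We ask how much is lost by regressing first. Fix a quantile level, and let the errors be i.i.d. with unknown mean and variance at most $\sigma^2$. For every full-rank $N\times q$ fixed design, we prove that the minimax excess check loss, averaged over the design points, has order $\sigma(q/N+N^{-1/2})$. On designs with comparable leverages and $q$ above a constant, regress-then-robustify has worst-case regret at least of order $\sigma\sqrt{q/N}$, whatever the order and radius of the ball. The optimal rate is attained by making the radius proportional to the standard deviation of the residuals and optimizing over the slope. Under a margin condition with exponent $\theta\in[0,1]$, the same rule attains the minimax rate $\sigma(q/N+N^{-(1+\theta)/2})$. Without a margin condition, and for $q=o(\sqrt N)$, its worst-case regret and the minimax regret both equal $(c_*+o(1))\sigma/\sqrt N$, where $c_*\approx0.170$.

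**Keywords:** distributionally robust optimization; Wasserstein metric; minimax regret; conditional quantile prediction; newsvendor problem

**2020 Mathematics Subject Classification:** 90C17; 62C20; 62J05

## 1 Introduction

Quantile regression [1] fits a conditional quantile by minimizing the check loss. In operations research this loss is the newsvendor cost, and the fitted quantile is an order quantity based on observed features [2]. The quality of the decision is measured by its regret, the excess of its out-of-sample cost over that of the true conditional quantile.

For a linear model with fixed design, Qi et al. [3] proposed to estimate the slope by ordinary least squares (OLS), and then to choose the intercept robustly over a 1-Wasserstein ball around the residuals. Cheng and Xie [4] extended this regress-then-robustify method to Wasserstein distances of order $p$. Residual-based ambiguity sets for general stochastic programs are studied in Ref. [5]. Zhang et al. [6] obtained a closed form for Wasserstein quantile regression, and guarantees of order $N^{-1/2}$ under moment conditions. Their random-design radius grows like $\sqrt q$. These guarantees bound the cost of a decision by the robust optimal value, and they do not determine how small the regret can be made.

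Without features, regret is well understood. It has order $N^{-1/2}$ in the worst case [7], and Besbes and Mouchtaki [8] found the exact constant for relative regret. Chen and Ma [9] obtained all rates between $N^{-1/2}$ and $N^{-1}$, according to the mass near the quantile. With features, uniform convergence gives the order $\sqrt{q/N}$. The faster rates that we know of assume a margin condition or a density bounded below near the quantile [10, 11].

The method of Refs. [3, 4] starts from a joint problem in the slope and the intercept, and then replaces the slope by its OLS estimate. We ask what this replacement costs, and what the best possible regret is in the same model. The table gives the answer for a fixed level and errors of variance at most one. Here $\theta\in[0,1]$ is a margin exponent. The value $\theta=0$ imposes no condition, and $\theta=1$ corresponds to a density bounded below.

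| Rule | Order of worst-case regret | Designs |
|---|---|---|
| OLS with any intercept | at least $\sqrt{q/N}$ | leverages at most $\Lambda q/N$, $\Lambda$ fixed, $q\ge4\Lambda$ |
| Quantile regression with any intercept | at least $(q/N)^{(1+\theta)/2}$ | balanced one-way layouts, $q\ge2$ |
| Studentized ball, and minimax regret | $q/N+N^{-(1+\theta)/2}$ | every full-rank fixed design |

Thus the features always cost $q/N$, and the cost of an irregular error law does not grow with the dimension. For example, when $q=\sqrt N$ and $\theta=0$, the regret improves from $N^{-1/4}$ to $N^{-1/2}$. Regret is averaged over the design points throughout. The upper bound also holds for a new random feature vector, on an event concerning the Gram matrix.

Our rule minimizes the empirical check loss plus a multiple of the residual standard deviation. Combining absolute and squared losses is an old way to improve asymptotic efficiency under smooth error densities [12, 13]. It is also known that strong convexity gives fast rates for a regularized objective [14]. Here the errors are independent of the features, so the two terms have a common population minimizer. The second term therefore adds curvature without adding bias, and we obtain a fast rate for the check loss itself. The proof uses offset symmetrization [15] and the integral representation of newsvendor regret from Refs. [7–9].

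Section 2 sets up the model and the ambiguity set, and Section 3 gives the convex reformulation. Section 4 proves the regret guarantee. Section 5 proves the lower bounds and the exact constant. Section 6 concludes.

## 2 Problem formulation

### 2.1 Wasserstein distance

For $\alpha\in(0,1)$, let $\rho_\alpha(u)=u(\alpha-1_{\{u\le0\}})$ and $b=\min\{\alpha,1-\alpha\}$. For $p\in[1,\infty)$, the distance $d_{W,p}(G,G')$ between two laws on $\mathbb R$ is the infimum of $(\mathbb E|\xi-\xi'|^p)^{1/p}$ over their couplings. Write $\mathbb B_r(G)=\{G':d_{W,p}(G,G')\le r\}$.

The next result is the case without covariates of Theorem 1 and Eq. (7) of Ref. [6].

**Lemma 1.** Let $c_{\alpha,1}=1-b$. For $p>1$, let $c_{\alpha,p}=(\alpha^{p'}(1-\alpha)+\alpha(1-\alpha)^{p'})^{1/p'}$, where $p'=p/(p-1)$. If $G$ has finite support and $r\ge0$, then
$$\min_s\sup_{G'\in\mathbb B_r(G)}\mathbb E_{G'}\rho_\alpha(\xi-s)=\min_s\mathbb E_G\rho_\alpha(\xi-s)+c_{\alpha,p}r .$$
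The left side is minimized by an $\alpha$-quantile of $G$ shifted by a multiple of $r$. The multiple depends only on $\alpha$ and $p$, and is zero for $p=1$.

### 2.2 Linear model and design

We observe
$$y_i=\beta^\top x_i+\varepsilon_i,\qquad i=1,\dots,N,$$
where $x_i\in\mathbb R^q$, $q\ge1$ and $N\ge2$. The errors are i.i.d. with distribution function $F$, and are independent of the features. We assume only that $F$ belongs to the class $\mathcal F$ of laws with variance at most $\sigma^2$. The unknown mean acts as an intercept. This model contains the zero-mean model of Ref. [4], and is equivalent to it when the columns of the design span the constant vector.

Let $X$ be the design matrix and $x^f$ the feature vector at which we predict. We consider two settings.

**Assumption 1.** (Fixed design) The matrix $X$ is deterministic and has rank $q$. The vector $x^f$ is drawn uniformly from its rows.

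This is the usual fixed-design prediction criterion [16]. We write $H=X(X^\top X)^{-1}X^\top$, with diagonal entries $h_{ii}$ summing to $q$.

**Assumption 2.** (Random design) The vectors $x_1,\dots,x_N,x^f$ are i.i.d. with finite second moments.

Define the event
$$\mathcal E=\Big\{\frac1N\sum_i(a+u^\top x_i)^2\ge\frac12\mathbb E(a+u^\top x^f)^2\ \text{ for all }a\in\mathbb R,\ u\in\mathbb R^q\Big\}.$$
Under Assumption 1 it always holds. Under Assumption 2, suppose that $(\mathbb E\,\ell(x^f)^4)^{1/2}\le h\,\mathbb E\,\ell(x^f)^2$ for every affine function $\ell$. Then $\mathbb P(\mathcal E)\ge1-\delta$ once $N\ge Ch^2(q+\log(2/\delta))$ [17]. Here and below, $C$ is a universal constant that may change from line to line.

### 2.3 Regret and classes of error laws

Let $Q$ be the lower $\alpha$-quantile of $F$, and put
$$L(z)=\mathbb E\rho_\alpha(\varepsilon-z),\qquad \varphi(z)=L(z)-L(Q)=\int_Q^z(F(w)-\alpha)\,dw .$$
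The regret of a fitted predictor $g$ is
$$R(g)=\mathbb E_{x^f}\,\varphi\big(g(x^f)-\beta^\top x^f\big).$$
It is the out-of-sample cost of $g$ minus the optimal cost, and it is a function of the training data.

**Definition 1.** For $\theta\in[0,1]$ and $K\ge1$, the class $\mathcal F_{\theta,K}$ consists of the laws $F\in\mathcal F$ such that
$$\operatorname{Leb}\{z:|F(z)-\alpha|<u\}\le K\sigma u^\theta\qquad(0<u\le b/2).$$

This is a version of the clustering condition of Ref. [9]. The class $\mathcal F_{1,K}$ contains every law in $\mathcal F$ whose density is at least $2/(K\sigma)$ between its quantiles of levels $\alpha\pm b/2$. At the other extreme, Cantelli's inequality gives, for $0<u_1\le u_2<1$,
$$\operatorname{Leb}\{z:u_1\le F(z)\le u_2\}\le\sigma\sqrt{\frac{1-u_1}{u_1}}+\sigma\sqrt{\frac{u_2}{1-u_2}} .\tag{1}$$
Hence $\mathcal F_{0,K}=\mathcal F$ for $K=3/\sqrt b$.

### 2.4 Uncertainty set construction

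For a candidate slope $\tilde\beta$, let $\hat{\mathbb P}_N(\tilde\beta)$ be the empirical law of the residuals $y_i-\tilde\beta^\top x_i$. The joint problem of Ref. [4] is
$$\min_{\tilde\beta,s}\ \sup_{G\in\mathbb B_r(\hat{\mathbb P}_N(\tilde\beta))}\mathbb E_G\,\rho_\alpha(\xi-s).\tag{2}$$
If $r$ does not depend on $\tilde\beta$, Lemma 1 shows that the optimal slopes are those of quantile regression. Regress-then-robustify instead fixes $\tilde\beta=\hat\beta^{\rm OLS}$.

For $w\in\mathbb R^N$, write $\operatorname{sd}(w)^2=N^{-1}\sum_i(w_i-\bar w)^2$. Fix $\kappa>0$. We use the *studentized radius*
$$r(\tilde\beta)=\kappa\operatorname{sd}(y-X\tilde\beta)/c_{\alpha,p}.\tag{3}$$
The constant $\kappa$ does not shrink with $N$. One may always take $\kappa=1$.

## 3 Tractable reformulation

**Proposition 1.** For every $p\in[1,\infty)$, Problem (2) with radius (3) has the same optimal slopes as
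$$\min_{\tilde\beta,s}\ \frac1N\sum_{i=1}^N\rho_\alpha(y_i-\tilde\beta^\top x_i-s)+\kappa\operatorname{sd}(y-X\tilde\beta).\tag{4}$$
Problem (4) is a second-order cone program, and its minimum is attained.

**Proof.** Apply Lemma 1 for each fixed $\tilde\beta$. The first term of (4) is convex and piecewise linear, and the second is the Euclidean norm of an affine map. The objective is a continuous coercive function of the vector of fitted values, which ranges over a linear subspace. ∎

Let $(\hat\beta,\hat s)$ be any measurable choice of minimizer of (4), and set $\hat g(x)=\hat\beta^\top x+\hat s$. Then $\hat s$ is an empirical $\alpha$-quantile of the residuals. For $p=1$, the pair also solves (2). For $p>1$, we keep the robust slope and discard the shift in Lemma 1.

The value $\kappa=0$ gives quantile regression, and $\kappa\to\infty$ gives the least squares slope. Section 5.2 shows that both ends of this path can be far from optimal.

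## 4 Finite-sample guarantee

In this section either Assumption 1 or Assumption 2 holds. We prove four lemmas and then combine them.

Let $\mathcal V$ be the space of functions $v(x)=u^\top(x-\mathbb Ex^f)$, $u\in\mathbb R^q$. Every affine predictor can be written as $\beta^\top x+v(x)+t$ with $v\in\mathcal V$ and $t\in\mathbb R$. Let $(\hat v,\hat t)$ correspond to $\hat g$. We also write $v$ for the vector $(v(x_i))_{i\le N}$, and put
$$\|v\|^2=\mathbb Ev(x^f)^2,\qquad\|v\|_N^2=\frac1N\sum_iv(x_i)^2,\qquad S=\operatorname{sd}(\varepsilon).$$
Taking $a+u^\top x=v(x)-\bar v$ in the definition of $\mathcal E$ gives $\|v\|^2+\bar v^2\le2\operatorname{sd}(v)^2$. Therefore
$$\|v\|_N^2+\|v\|^2\le3\operatorname{sd}(v)^2\quad\text{on }\mathcal E.\tag{5}$$

Let $F_N$ be the empirical distribution function of the unobserved errors. Define
$$L_N(t)=\frac1N\sum_i\rho_\alpha(\varepsilon_i-t),\qquad\varphi_N(t)=L_N(t)-\min L_N,$$
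$$J(v,t)=\mathbb E_{x^f}L(t+v(x^f))-L(t).$$
Since $v(x^f)$ has mean zero, Jensen's inequality gives $J\ge0$. Moreover,
$$R(\hat g)=J(\hat v,\hat t)+\varphi(\hat t).\tag{6}$$
Finally, put
$$f_{v,t}(x,e)=\rho_\alpha(e-t-v(x))-\rho_\alpha(e-t),\qquad Z(v,t)=J(v,t)-\frac1N\sum_if_{v,t}(x_i,\varepsilon_i).$$
The objective of (4) then becomes
$$M(v,t)=L_N(t)+J(v,t)-Z(v,t)+\kappa\operatorname{sd}(\varepsilon-v).\tag{7}$$

Lemmas 2–4 also hold for $\alpha\in\{0,1\}$, which we use in Proposition 2.

**Lemma 2.** Let $e\in\mathbb R^N$ and $A>0$, and let $V\subset\mathbb R^N$ be a subspace of dimension at most $q$. For independent uniform signs $\xi_i$,
$$\mathbb E\sup_{v\in V,\,t\in\mathbb R}\Big\{\sum_i\xi_i\big[\rho_\alpha(e_i-t-v_i)-\rho_\alpha(e_i-t)\big]-A|v|^2\Big\}\le\frac{Cq}{A}.$$

**Proof.** The expression in square brackets equals
$$f_i(v,t)=\int_0^{v_i}(1_{\{e_i\le t+w\}}-\alpha)\,dw .$$
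It is 1-Lipschitz in $v_i$ and vanishes at $v_i=0$. For fixed $v$, the function $t\mapsto v_if_i(v,t)$ is nondecreasing and ranges over an interval of length $v_i^2$. Put $\Gamma(t)=\sum_iv_if_i(v,t)$. For $t<t'$,
$$|f(v,t')-f(v,t)|^2\le\sum_i|v_i|\,|f_i(v,t')-f_i(v,t)|=\Gamma(t')-\Gamma(t).$$

Let $|v|\le r$ and $0<\delta\le1$. Dividing the range of $\Gamma$ into intervals of length at most $\delta^2r^2$ shows that the curve $t\mapsto f(v,t)$ has a $\delta r$-net with at most $2\delta^{-2}$ points. The ball of radius $r$ in $V$ has a $\delta r$-net with at most $(3/\delta)^q$ points. Hence
$$T_r=\{f(v,t):v\in V,\ |v|\le r,\ t\in\mathbb R\}$$
has a $2\delta r$-net with at most $(3/\delta)^{q+2}$ points. It contains zero and lies in the ball of radius $r$.

Let $U_r=\sup_{f\in T_r}\xi^\top f$. Dudley's inequality [18, Theorem 8.1.6] states that, with probability at least $1-2e^{-w^2}$,
$$U_r\le C\int_0^{\infty}\sqrt{\log\mathcal N(T_r,\tau)}\,d\tau+Cw\operatorname{diam}T_r,$$
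where $\mathcal N$ denotes the covering number. The right side is at most $Cr(\sqrt q+w)$, so $\mathbb EU_r^4\le Cr^4q^2$.

Put $r_k=2^k\sqrt q/A$. Splitting $V$ into the ball $|v|\le r_0$ and the shells $r_{k-1}<|v|\le r_k$ bounds the supremum in the lemma by
$$U_{r_0}+\sum_{k\ge1}(U_{r_k}-Ar_k^2/4)_+ .$$
We have $(U-z)_+\le U^4/z^3$ for $z>0$. The term with index $k\ge0$ therefore has expectation at most $C4^{-k}q/A$. Summing over $k$ proves the lemma. ∎

**Lemma 3.** For $a>0$, define
$$W=\sup_{v\in\mathcal V,\,t\in\mathbb R}\big\{Z(v,t)-a(\|v\|_N^2+\|v\|^2)/S\big\}$$
if $S>0$, and $W=0$ otherwise. Then $W\ge0$ and $\mathbb EW\le C\sigma q/(aN)$.

**Proof.** Taking $v=0$ shows that $W\ge0$. Let $(x_i',\varepsilon_i')_{i\le N}$ be an independent copy of the sample, with $x_i'=x_i$ under Assumption 1. Let $\|v\|_{N'}$ be its empirical norm, and put
$$T^2=\frac1N\sum_i\big[(\varepsilon_i-\mathbb E\varepsilon)^2+(\varepsilon_i'-\mathbb E\varepsilon)^2\big].$$
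Then $T\ge S$ and $\mathbb ET\le\sqrt2\sigma$.

Averaging over the copy turns $N^{-1}\sum_if_{v,t}(x_i',\varepsilon_i')$ into $J(v,t)$, and $\|v\|_{N'}^2$ into $\|v\|^2$. We first replace $1/S$ by the smaller number $1/T$ inside this average, and then apply Jensen's inequality. This gives
$$\mathbb EW\le\mathbb E\,1_{\{T>0\}}\sup_{v,t}\Big\{\frac1N\sum_i\big[f_{v,t}(x_i',\varepsilon_i')-f_{v,t}(x_i,\varepsilon_i)\big]-\frac aT\big(\|v\|_N^2+\|v\|_{N'}^2\big)\Big\}.$$

Exchanging $(x_i,\varepsilon_i)$ with $(x_i',\varepsilon_i')$ preserves the joint law, the value of $T$ and the sum of the two squared norms. We may therefore multiply the $i$th difference by an independent sign. Now split the supremum into one part for each sample, each with its own squared norm. Conditionally on both samples, Lemma 2 with $A=a/T$ bounds the expectation of each part by $CqT/(aN)$. Taking expectations completes the proof. ∎

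The next lemma uses the curvature of the standard deviation. Write $C_\kappa=C(\kappa+\kappa^{-2})$.

**Lemma 4.** There is a random variable $\Xi_\alpha\ge0$, convex in $\alpha$, with $\mathbb E\,\Xi_\alpha\le C_\kappa\sigma q/N$ and the following property. On $\mathcal E\cap\{S>0\}$, every pair $(v,t)$ with
$$\kappa\operatorname{sd}(\varepsilon-v)\le(\kappa+\tfrac12)S\tag{8}$$
satisfies
$$J(v,t)+\varphi_N(t)\le M(v,t)-\min_{t'}M(0,t')+\Xi_\alpha .\tag{9}$$
Every minimizer of $M$ satisfies (8).

**Proof.** Let $P$ be the orthogonal projection onto the span of the centered columns of $X$. Put
$$B=|P\varepsilon|/\sqrt N,\qquad D=\operatorname{sd}(v),\qquad S'=\operatorname{sd}(\varepsilon-v).$$
By the Cauchy–Schwarz inequality,
$$S'^2-S^2\ge D^2-2BD\ge D^2/2-2B^2 .$$
By (8), the sum $S+S'$ lies between $S$ and $(4\kappa+1)S/(2\kappa)$. Dividing by it gives
$$\kappa(S'-S)\ge\frac{\kappa^2D^2}{(4\kappa+1)S}-\frac{2\kappa B^2}{S}.$$
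Take $a=\kappa^2/(3(4\kappa+1))$ in Lemma 3. By (5),
$$Z(v,t)-\kappa(S'-S)\le\Xi_\alpha:=W+2\kappa B^2/S .$$
We set $\Xi_\alpha=0$ when $S=0$. Since $\min_{t'}M(0,t')=\min L_N+\kappa S$, identity (7) gives (9). The variable $\Xi_\alpha$ is convex in $\alpha$ because $Z$ is affine in $\alpha$.

Given $X$ and the order statistics of the errors, $\varepsilon$ is a uniformly random permutation of those order statistics. Its centered version has conditional second-moment matrix
$$\frac{NS^2}{N-1}\Big(I-\frac1N\mathbf 1\mathbf 1^\top\Big).$$
Since $P\mathbf 1=0$, the conditional mean of $B^2$ is $S^2\operatorname{rank}(P)/(N-1)\le2qS^2/N$. Together with $\mathbb ES\le\sigma$ and Lemma 3, this gives the bound on $\mathbb E\,\Xi_\alpha$.

Finally, $L_N(\bar\varepsilon)=(2N)^{-1}\sum_i|\varepsilon_i-\bar\varepsilon|\le S/2$. A minimizer of $M$ thus satisfies $\kappa S'\le M(0,\bar\varepsilon)\le(\kappa+\frac12)S$. ∎

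It remains to treat the intercept. Put $d(z)=|F(z)-\alpha|$. For $\lambda>1$, define
$$A_z=\big\{\operatorname{sgn}(F(z)-\alpha)\,(F(z)-F_N(z))>(1-1/\lambda)\,d(z)\big\},$$
$$I_\lambda(F)=\int d(z)\,\mathbb P(A_z)\,dz .$$
The quantity $I_\lambda(F)$ does not involve the features. As $\lambda\to\infty$, it becomes the expected regret of the sample quantile of the true errors [7, 9], apart from ties $F_N(z)=\alpha$.

**Lemma 5.** For every $t\in\mathbb R$,
$$\varphi(t)\le\lambda\varphi_N(t)+\int d(z)1_{A_z}\,dz .$$

**Proof.** Suppose that $t\ge Q$. For $z\in[Q,t]$ we have $F(z)\ge\alpha$. If $d(z)>0$ and $A_z$ fails, then $F_N(z)-\alpha\ge d(z)/\lambda$. Hence
$$d(z)\le\lambda(F_N(z)-\alpha)_++d(z)1_{A_z}.$$
Integrate over $[Q,t]$ and use $\int_{-\infty}^t(F_N-\alpha)_+\le\varphi_N(t)$. For $t<Q$, argue in the same way with $\int_t^\infty(\alpha-F_N)_+\le\varphi_N(t)$. ∎

**Theorem 1.** (Finite-sample guarantee) Suppose that Assumption 1 or 2 holds. For all $\alpha\in(0,1)$, $\kappa>0$, $F\in\mathcal F$ and $\lambda>1$,
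$$\mathbb E\big[(J(\hat v,\hat t)+\varphi_N(\hat t))1_{\mathcal E}\big]\le C_\kappa\sigma\frac qN,\tag{10}$$
$$\mathbb E[R(\hat g)1_{\mathcal E}]\le\lambda C_\kappa\sigma\frac qN+I_\lambda(F).\tag{11}$$
If $F\in\mathcal F_{\theta,K}$, then
$$\mathbb E[R(\hat g)1_{\mathcal E}]\le C\sigma\Big\{(\kappa+\kappa^{-2})\frac qN+KN^{-(1+\theta)/2}+\frac1{bN}\Big\}.\tag{12}$$
Under Assumption 1, the indicator equals one.

**Proof.** On $\mathcal E\cap\{S>0\}$, Lemma 4 gives $J(\hat v,\hat t)+\varphi_N(\hat t)\le\Xi_\alpha$. On $\mathcal E\cap\{S=0\}$, the minimum of $M$ is zero, so $\operatorname{sd}(\hat v)=0$. By (5), $\|\hat v\|=\|\hat v\|_N=0$, and hence $J(\hat v,\hat t)=\varphi_N(\hat t)=0$. This proves (10). Inequality (11) follows from (6), (10) and Lemma 5.

For (12), take $\lambda=2$. Hoeffding's and Chebyshev's inequalities give
$$\mathbb P(A_z)\le e^{-Nd(z)^2/2},\qquad\mathbb P(A_z)\le\frac{4F(z)(1-F(z))}{Nd(z)^2}.$$
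For an independent copy $\varepsilon'$ of $\varepsilon$,
$$\int F(1-F)\,dz=\tfrac12\mathbb E|\varepsilon-\varepsilon'|\le\sigma .\tag{13}$$
The set $\{d\ge b/2\}$ therefore contributes at most $8\sigma/(bN)$ to $I_2(F)$.

Divide $\{d<b/2\}$ into the sets on which $j-1\le\sqrt Nd<j$, for $j\ge1$. By Definition 1, their total contribution is at most
$$\sum_{j\ge1}\frac j{\sqrt N}\,e^{-(j-1)^2/2}\,K\sigma\Big(\frac j{\sqrt N}\Big)^\theta\le CK\sigma N^{-(1+\theta)/2}.$$
Substituting in (11) proves (12). ∎

The OLS slope has the practical advantage that it does not depend on $\alpha$, so the predicted quantiles never cross. This property can be retained. Let $m_\alpha(\tilde\beta)$ be the objective of (4) minimized over $s$, and put
$$\Delta(\tilde\beta)=\max_{\alpha\in\{0,1/N,\dots,1\}}\big\{m_\alpha(\tilde\beta)-\min m_\alpha\big\}.$$
This function is convex. Let $\check\beta$ be a minimizer.

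**Proposition 2.** (One slope for all levels) For every $\alpha\in(0,1)$, Theorem 1 holds with larger universal constants for the rule that uses the slope $\check\beta$ and an empirical $\alpha$-quantile of its residuals.

**Proof.** For fixed $\tilde\beta$, the function $\alpha\mapsto m_\alpha(\tilde\beta)$ is affine on each interval $[j/N,(j+1)/N]$. The function $\alpha\mapsto\min m_\alpha$ is concave. Hence $m_\alpha(\tilde\beta)-\min m_\alpha\le\Delta(\tilde\beta)$ for all $\alpha\in[0,1]$.

Work on $\mathcal E\cap\{S>0\}$, and put $\Xi=\Xi_0+\Xi_1$, so that $\Xi_\alpha\le\Xi$ for all $\alpha$. Applying (9) to a minimizer of $M$ at each level gives $\Delta(\beta)\le\Xi$. Thus, for every $\alpha$,
$$m_\alpha(\check\beta)-m_\alpha(\beta)\le\Delta(\check\beta)\le\Delta(\beta)\le\Xi .$$

Next, $m_\alpha\ge m_0$ and $m_\alpha(\beta)\le(\kappa+\frac12)S$. It follows that
$$\kappa\operatorname{sd}(y-X\check\beta)=m_0(\check\beta)\le\min m_0+\Delta(\beta)\le(\kappa+\tfrac12)S .$$
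So (8) holds, and (9) gives $J+\varphi_N\le2\Xi$ for the new rule.

If $S=0$, then $\Delta(\beta)=0$, so $\check\beta$ is optimal at every level and the argument of Theorem 1 applies. This proves (10), and (11) and (12) follow as before. ∎

## 5 Comparison of out-of-sample cost

Assumption 1 holds throughout this section. The symbol $c_\alpha$ denotes a positive constant depending only on $\alpha$, and $\Phi$ is the standard normal distribution function.

### 5.1 Comparison with all prediction rules

For a class $\mathcal G$ of error laws, define the minimax regret
$$\mathcal R(X,\mathcal G)=\inf_g\ \sup_{\beta\in\mathbb R^q,\,F\in\mathcal G}\mathbb ER(g).$$
The infimum runs over all rules, including nonlinear and randomized ones.

We use the following two-point laws. For $0<\eta\le b/2$ and $\omega>0$, let $G_\pm$ put mass $\alpha\pm\eta$ at $0$ and the remaining mass at $\omega$. Both satisfy $|G_\pm-\alpha|\ge\eta$ everywhere. Their excess losses therefore obey
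$$\varphi_+(z)\ge\eta|z|,\qquad\varphi_-(z)\ge\eta|z-\omega| .\tag{14}$$
Take $\beta=0$. For any predictions, the regrets under the two laws sum to at least $\eta\omega$. Integrating against the minimum of the two sample laws gives
$$\max_\pm\mathbb E_{G_\pm}R(g)\ge\frac{\eta\omega}2\big(1-\operatorname{TV}(G_+^{\otimes N},G_-^{\otimes N})\big).\tag{15}$$
If $\omega=\sigma\eta^\theta$, both laws belong to $\mathcal F_{\theta,1}$. Indeed, the set in Definition 1 has measure $\omega1_{\{u>\eta\}}$, and the variance is at most $\omega^2/4$.

**Theorem 2.** For every $N\times q$ design of rank $q$, and all $\alpha\in(0,1)$, $\theta\in[0,1]$ and $K\ge1$,
$$c_\alpha\sigma\Big(\frac qN+N^{-(1+\theta)/2}\Big)\le\mathcal R(X,\mathcal F_{\theta,K})\le C_{\alpha,K}\,\sigma\Big(\frac qN+N^{-(1+\theta)/2}\Big).$$
The upper bound is attained by $\hat g$ with $\kappa=1$, which does not use $\sigma$, $\theta$ or $K$. In particular, $\mathcal R(X,\mathcal F)$ has order $\sigma(q/N+N^{-1/2})$.

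**Proof.** The upper bound is (12). For the lower bound, it suffices to obtain the two terms separately.

(i) Let $F=\mathcal N(0,\tau^2)$ with $\tau=\sigma\Phi'(\Phi^{-1}(b/2))/2$. Its density is at least $2/\sigma$ wherever $|F-\alpha|<b/2$. Thus $F\in\mathcal F_{1,1}\subset\mathcal F_{\theta,K}$.

Give $X\beta$ the prior $\mathcal N(0,\tau^2H)$. Conditionally on the data, a new response at $x_i$ is normal with variance $\tau^2(1+h_{ii}/2)$. The minimal expected check loss of a normal law is its standard deviation times $\Phi'(\Phi^{-1}(\alpha))$. The Bayes regret is therefore at least
$$\tau\Phi'(\Phi^{-1}(\alpha))\,\frac1N\sum_i\big(\sqrt{1+h_{ii}/2}-1\big)\ge\tau\Phi'(\Phi^{-1}(\alpha))\,\frac q{5N}.$$

(ii) Take $\eta=b/(8\sqrt N)$ and $\omega=\sigma\eta^\theta$. The Kullback–Leibler divergence from $G_+$ to $G_-$ is at most
$$\frac{4\eta^2}{(\alpha-\eta)(1-\alpha+\eta)}\le\frac{16\eta^2}b\le\frac1{8N}.$$
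By Pinsker's inequality, the total variation distance in (15) is at most $1/4$. Hence (15) is at least $c_\alpha\sigma N^{-(1+\theta)/2}$. ∎

When $q=o(\sqrt N)$, the features do not affect even the leading constant. Let
$$c_*=\max_{x>0}x\Phi(-x)\approx0.170 .$$
The same number appears in the analysis of relative regret without features in Ref. [8].

**Theorem 3.** Fix $\alpha\in(0,1)$ and $\kappa>0$. Along any sequence of full-rank fixed designs with $q=o(\sqrt N)$,
$$\lim\frac{\sqrt N}\sigma\,\mathcal R(X,\mathcal F)=\lim\frac{\sqrt N}\sigma\sup_{\beta,\,F\in\mathcal F}\mathbb ER(\hat g)=c_* .$$
The minimax limit is the same when $\beta$ is known.

**Proof.** Fix $\lambda>1$ and $0<\zeta<b/2$, and put $k=1-1/\lambda$. The first term of (11) is $o(N^{-1/2})$. By Chebyshev's inequality and (13), the set $\{d>\zeta\}$ contributes at most $\sigma/(k^2\zeta N)$ to $I_\lambda(F)$.

For $0<d(z)\le\zeta$, put $\pi=F(z)$ and $x=\sqrt Nd(z)/\sqrt{\pi(1-\pi)}$. Then
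$$\sqrt N\,d(z)\,\mathbb P(A_z)=\sqrt{\pi(1-\pi)}\;x\,\mathbb P(U>kx),$$
where $U$ is a standardized $\operatorname{Bin}(N,\pi)$ variable or its negative. Apply the Berry–Esseen inequality when $x\le N^{1/4}$, and Chebyshev's inequality when $x>N^{1/4}$. Since $\pi\in[b/2,1-b/2]$, this gives
$$x\,\mathbb P(U>kx)\le c_*/k+o(1),$$
uniformly in $x$ and $\pi$. By (1),
$$\limsup_{N\to\infty}\frac{\sqrt N}\sigma\sup_{F\in\mathcal F}I_\lambda(F)\le\frac{c_*}k\max_{|\pi-\alpha|\le\zeta}\sqrt{\pi(1-\pi)}\left(\sqrt{\frac{1-\alpha+\zeta}{\alpha-\zeta}}+\sqrt{\frac{\alpha+\zeta}{1-\alpha-\zeta}}\right).$$
As $\zeta\to0$, the right side tends to $c_*/k$. Letting $\lambda\to\infty$ proves the upper bound.

For the lower bound, let $x_*$ attain $c_*$, and take
$$\eta=x_*\sqrt{\frac{\alpha(1-\alpha)}N},\qquad\omega=\frac{\sigma}{\max_\pm\sqrt{(\alpha\pm\eta)(1-\alpha\mp\eta)}} .$$
Then $G_\pm\in\mathcal F$ and $\eta\omega\sim x_*\sigma/\sqrt N$.

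The number of zero observations is sufficient and has a monotone likelihood ratio. The total variation distance in (15) is thus the largest difference between two binomial distribution functions. After centering at $\alpha N$ and dividing by $\sqrt{N\alpha(1-\alpha)}$, these converge uniformly to those of $\mathcal N(\pm x_*,1)$. Hence $1-\operatorname{TV}\to2\Phi(-x_*)$, and (15) gives the constant $c_*$. This argument used only $\beta=0$, which proves the last assertion. ∎

### 5.2 Comparison with least squares and quantile regression

In the next theorem, the intercept $\tilde s$ is an arbitrary function of the data. The bounds therefore cover every order $p$ and every radius, including values selected from the data. A balanced one-way layout is a design with $q$ groups of $m=N/q$ observations, in which $x_i$ is the indicator vector of the group.

**Theorem 4.** Let $\alpha\in(0,1)$, $\theta\in[0,1]$ and $K\ge1$.

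(i) There is a zero-mean law $F\in\mathcal F_{\theta,K}$ such that, on every full-rank design, every rule $g(x)=x^\top\hat\beta^{\rm OLS}+\tilde s$ satisfies
$$\mathbb ER(g)\ge\frac{b^{3/2}\sigma}8\Big(\frac1N\sum_i\sqrt{h_{ii}}-\frac1{\sqrt N}\Big).$$
If $\max_ih_{ii}\le\Lambda q/N$ and $q\ge4\Lambda$, this is at least $\frac1{16}b^{3/2}\sigma\sqrt{q/(\Lambda N)}$.

(ii) On a balanced one-way layout with $q\ge2$, let $\hat\beta^{\rm QR}$ be any quantile regression slope. There is a law $F\in\mathcal F_{\theta,K}$ such that every rule $g(x)=x^\top\hat\beta^{\rm QR}+\tilde s$ satisfies
$$\mathbb ER(g)\ge c_\alpha\sigma(q/N)^{(1+\theta)/2}.$$

**Proof.** Suppose that $U$ is a linear combination of independent centered variables, each with kurtosis at most $2/b$. Since $3\le2/b$, we have $\mathbb EU^4\le(2/b)(\mathbb EU^2)^2$. Hölder's inequality then gives
$$\mathbb E|U|\ge\sqrt{(b/2)\,\mathbb EU^2}.\tag{16}$$

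(i) Let $F$ put mass $1-b$ at zero and mass $b/2$ at each of $\pm\sigma/\sqrt b$. Its variance is $\sigma^2$ and its kurtosis is $1/b$. Also $|F-\alpha|\ge b/2$ everywhere. Hence $F\in\mathcal F_{\theta,K}$, $Q=0$ and $\varphi(z)\ge b|z|/2$.

The prediction errors are $z_i+\tilde s$, where $z=H\varepsilon$. The triangle inequality gives $\sum_i|z_i-\bar z|\le2\sum_i|z_i+\tilde s|$, so
$$R(g)\ge\frac b{4N}\sum_i|z_i-\bar z| .$$
Now $z_i-\bar z=w_i^\top\varepsilon$, where $w_i=H(e_i-\mathbf 1/N)$ and $e_i$ is the $i$th coordinate vector. Since $|w_i|\ge\sqrt{h_{ii}}-N^{-1/2}$, inequality (16) proves the first claim. The second follows from $\sqrt{h_{ii}}\ge h_{ii}/\sqrt{\Lambda q/N}$ and $\sum_ih_{ii}=q$.

(ii) Take $\beta=0$ and $F=G_+$, with $\eta=b^{3/2}/(16\sqrt m)$ and $\omega=\sigma\eta^\theta$. Let $n_j$ be the number of zero observations in group $j$. The value $z_j$ fitted by quantile regression in this group equals $0$ if $n_j>\alpha m$, and equals $\omega$ if $n_j<\alpha m$.

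If $n_j$ had the law $\operatorname{Bin}(m,\alpha)$, then (16) would apply to $U=n_j-\alpha m$ and give
$$\mathbb P(U>0)\ge\frac{(\mathbb EU_+)^2}{\mathbb EU^2}=\frac{(\mathbb E|U|)^2}{4\,\mathbb EU^2}\ge\frac b8 .$$
The same bound would hold for $\mathbb P(U<0)$. By Pinsker's inequality, the total variation distance between $\operatorname{Bin}(m,\alpha+\eta)$ and $\operatorname{Bin}(m,\alpha)$ is at most $\eta\sqrt{m/b}=b/16$. Each of the two events therefore has probability at least $b/16$ under $G_+$.

The counts are independent, so $\mathbb E|z_j-z_l|\ge2(b/16)^2\omega$ for $j\ne l$. The predictions of $g$ are $z_j+s'$ for a common shift $s'$. By (14) and the triangle inequality,
$$R(g)\ge\frac\eta q\sum_j|z_j+s'|\ge\frac\eta{2q(q-1)}\sum_{j\ne l}|z_j-z_l| .$$
Thus $\mathbb ER(g)\ge(b/16)^2\eta\omega\ge c_\alpha\sigma m^{-(1+\theta)/2}$. ∎

**Remark 1.** The two methods fail for different reasons. An atom at the quantile turns the OLS error into a first-order loss. A gap near the quantile leaves the check loss with no curvature. Problem (4) contains the check loss, which exploits the atom, and the standard deviation, which supplies the curvature.

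**Remark 2.** The common error law is essential. In a one-way layout, let each group independently receive $G_+$ or $G_-$ with equal probability, where $\eta=b/(8\sqrt m)$ and $\omega=\sigma\eta^\theta$. The conditional quantile is still linear in $x$. The argument for (15), applied in each group, shows that every rule then has regret at least $c_\alpha\sigma(q/N)^{(1+\theta)/2}$.

## 6 Conclusions

For a fixed quantile level and i.i.d. errors of bounded variance and unknown mean, the design-averaged minimax regret has order $\sigma(q/N+N^{-1/2})$ on every full-rank fixed design. On designs with comparable leverages, regressing first by least squares gives at best $\sigma\sqrt{q/N}$, and no later choice of Wasserstein ball can repair this. Studentizing the radius in the joint problem attains the optimal rate and adapts to the margin exponent. It also attains the exact minimax constant when $q=o(\sqrt N)$.

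Two questions remain open here. We have not determined the minimax regret at a single prescribed feature vector. We have also not determined the exact constant when $q$ is of order $\sqrt N$ or larger.
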